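# Finite Lorentzian distance and global hyperbolicity on Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three properties of a left-invariant Lorentzian structure on a connected Lie group are compared: global hyperbolicity, existence of length maximizers between all causally related points, and finiteness of the distance. They are proved to be equivalent in dimension at most four, on almost Abelian groups, and for future or past timelike geodesically complete structures. In every dimension starting from five, no two of them are equivalent.

**Contents**

1. Introduction
2. Left-invariant Lorentzian problems
3. Long extremals
4. Almost Abelian groups and groups of dimension at most four
5. Five-dimensional extensions of the Lobachevsky plane
6. Examples

## 1. Introduction

Consider the following properties of a time-oriented Lorentzian manifold:

- **(H)** it is globally hyperbolic;
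- **(E)** any two causally related points are joined by a length maximizer;
- **(F)** the Lorentzian distance is finite everywhere.

The implication (H) ⇒ (E) is the Avez–Seifert theorem [2], and (E) ⇒ (F) is obvious. Both converses fail for open subsets of the Minkowski plane: the punctured plane has (F) without (E), and a timelike strip has (E) without (H). These examples are not homogeneous.

Sachkov [1] solved all left-invariant Lorentzian problems on the Lobachevsky plane, that is, on the group $\operatorname{Aff}_+(\mathbb R)$. His answer contains an alternative: a structure of curvature $K\ge0$ is globally hyperbolic, while for $K<0$ the distance is infinite on an open set. We ask whether this alternative is a consequence of left invariance. *Are (H), (E), (F) equivalent on Lie groups?*

The answer is **yes up to dimension four** (Th. 3), and **no in every higher dimension** (Cor. 2). Already on extensions of the Lobachevsky plane by $\mathbb R^3$ there is a structure with (F) but not (E) (Th. 4), and a structure with (E) but not (H) (Th. 5). In any dimension, the equivalence holds for future or past timelike geodesically complete structures (Th. 1) and on almost Abelian groups (Th. 2).

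The classical converse result concerns a whole conformal class: a strongly causal spacetime is globally hyperbolic if all conformal metrics have finite distance [2], see also [5]. Sufficient conditions for (E) on Lie groups were given by Lokutsievskiy and Podobryaev [6] and by Podobryaev [7]. Beden [9] characterized (H) on general sub-Lorentzian manifolds by time functions. The maximizers for a family of structures on $\widetilde{\operatorname{SL}}_2(\mathbb R)$ were found in [8]. We know of no earlier left-invariant Lorentzian structure that separates the three properties.

Section 2 fixes notation and collects elementary consequences of (F). In Sec. 3 we show that (F) without (H) produces a special sequence of extremals, and in Sec. 4 we exclude such sequences in low dimensions. Section 5 introduces a family of five-dimensional problems, two of which are studied in Sec. 6.

## 2. Left-invariant Lorentzian problems

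Let $G$ be a connected Lie group of dimension at least two, with Lie algebra $\mathfrak g$ and identity $\mathrm{Id}$. Let $g$ be a nondegenerate quadratic form of index 1 on $\mathfrak g$, and $g(\cdot,\cdot)$ its bilinear form. Denote the closed future cone by $U$, and put $|u|=\sqrt{-g(u)}$ for $u\in U$. Euclidean norms are denoted by $\|\cdot\|$, and positive constants by $C$.

A Lipschitzian curve $q(t)$ is *admissible* if its control $u=q^{-1}\dot q$ lies in $U$. Its length is $l=\int|u|\,dt$. The endpoints of admissible curves issued from $\mathrm{Id}$ form the causal future $J^+$. For $q\in J^+$ the distance $d(q)$ is the supremum of their lengths, and $d=0$ outside $J^+$. Property (H) means that there are no closed causal curves and all sets $J^+(q_0)\cap J^-(q_1)$ are compact [4].

Fix a covector $\tau$ positive on $U\setminus\{0\}$, and call $T=\int\tau(u)\,dt$ the *duration* of a curve. The section $U\cap\{\tau=1\}$ is compact and convex, and $|u|$ is concave. So Filippov's argument [3] applies: a sequence of admissible curves from $\mathrm{Id}$ with bounded durations has, after reparametrization, a subsequence converging uniformly to an admissible curve. Along it, integrals of linear functions of $u$ converge and $l$ is upper semicontinuous.

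**Lemma 1.**

1. *If, for each compact set, the admissible curves from $\mathrm{Id}$ to this set have bounded durations, then (H) holds. This is so if some exact left-invariant 1-form is positive on $U\setminus\{0\}$.*

*Suppose now that (F) holds. Then:*

2. *$d$ is bounded on compact sets.*
3. *If $[Y,w]=\lambda w$ with $\lambda\ne0$, then $w$ is not timelike.*
4. *Generators of circle subgroups are spacelike.*

*Proof.* (1) This is the argument of [6]. A closed causal curve could be iterated, so there is none. The set $J^+\cap J^-(q)$ is swept by a compact family of curves.

(2) If $q'$ is in the chronological future of $q$, then $d\le d(q')$ near $q$.

(3) Otherwise $Y,w$ span a Lorentzian subalgebra isomorphic to $\mathfrak{aff}(\mathbb R)$, with timelike derived algebra. This is the case $K<0$ of [1, Secs. 5.2 and 7.2], in which some two points are joined by arbitrarily long admissible curves.

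(4) Let $X\in U\setminus\{0\}$ generate a circle, and let $Y\in\operatorname{int}U$. The length of the curve $\exp t(X+\varepsilon Y)$, $0\le t\le1/\varepsilon$, tends to infinity as $\varepsilon\to0$. Its endpoint stays in a compact set, because $\exp t(X+\varepsilon Y)\exp(-tX)$ has the control $\varepsilon\operatorname{Ad}_{\exp tX}Y=O(\varepsilon)$. This contradicts (2). ∎

## 3. Long extremals

### 3.1. Pontryagin maximum principle

Let $\mathbb T$ be the maximal compact connected central subgroup of $G$.

**Proposition 1.** *Suppose that (F) holds and (H) fails. Then there exist arclength-parametrized timelike curves $q_n:[0,l_n]\to G$, $q_n(0)=\mathrm{Id}$, covectors $\mu_n\in\mathfrak g^*$, and numbers $c_n$ such that:*

1. *The durations $T_n$ tend to infinity, the endpoints stay in a compact set, and $l_n$, $\mu_n$, $c_nT_n$ are bounded.*
2. *Each $\mu_n$ vanishes on the Lie algebra of $\mathbb T$.*
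3. *Along $q_n$ the covector $p=\mu_n\circ\operatorname{Ad}_{q_n}$ satisfies*
$$p+c_n\tau=-g(u,\cdot),\qquad \dot p(w)=p([u,w]),\quad w\in\mathfrak g. \tag{3.1}$$

*Proof.* By Lemma 1 there are admissible curves from $\mathrm{Id}$ to a compact set with durations $S_n\to\infty$. There is also a smooth $\mathbb T$-invariant function $\Phi\ge d$ such that $\Phi-d\to+\infty$ at infinity. Let $\Phi\le M$ on that compact set. Consider the problem with free endpoint and free time
$$l-\Phi(q(T))-\ln^2(T/S_n)\to\max,\qquad q(0)=\mathrm{Id},\quad u\in U,\quad\tau(u)=1 .$$
Some curve has value at least $-M$. Every such curve satisfies $(\Phi-d)(q(T))\le M$ and $\ln^2(T/S_n)\le M$. Hence an optimal curve $q_n$ exists, $T_n\to\infty$, and the endpoints and lengths are bounded.

Apply the Pontryagin maximum principle (PMP) [3]. The extremal is normal, since the endpoint is free. Let $-p$ be its covector in the left trivialization. By left invariance, $p=\mu_n\circ\operatorname{Ad}_{q_n}$ with constant $\mu_n$, which gives the differential equation in (3.1). At the endpoint $p$ is the left translate of $d\Phi$. So $\mu_n$ is bounded and (2) holds.

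The maximality and free time conditions say that $u$ maximizes $|w|-p(w)$ on $U\cap\{\tau=1\}$, with the maximum
$$c_n=2T_n^{-1}\ln(T_n/S_n).$$
Thus $c_nT_n$ is bounded, and $|w|\le(p+c_n\tau)(w)$ on $U$ with equality at $u$. The function $|w|$ has infinite inward derivative at lightlike vectors. Therefore $u$ is timelike and $p+c_n\tau=-g(u,\cdot)/|u|$. It remains to pass to arclength. ∎

### 3.2. Geodesic completeness

Pass to a subsequence along which $\mu_n$ and $l_n$ converge. We have $c_n\to0$, and (3.1) with $c_n=0$ is the geodesic equation. Let $q_*:[0,s_*)\to G$ be the maximal timelike geodesic with $p(0)=\lim\mu_n$. Then
$$s_*\le\lim l_n<\infty. \tag{3.2}$$
Indeed, otherwise continuous dependence would bound the controls of $q_n$, and hence $T_n$. The curves $q_n$ converge to $q_*$, together with their covectors, on compact subintervals of $[0,s_*)$.

**Theorem 1.** *For a future or past timelike geodesically complete left-invariant structure, (H), (E), (F) are equivalent.*

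*Proof.* By (3.2), (F) without (H) implies future incompleteness. Neither property depends on the time orientation, so past incompleteness follows as well. ∎

**Lemma 2.** *The restriction of $p$ to $[\mathfrak g,\mathfrak g]$ is unbounded along $q_*$.*

*Proof.* Otherwise (3.1) gives $\|\dot p\|\le C\|p\|$, and $q_*$ extends beyond $s_*$. ∎

## 4. Almost Abelian groups and groups of dimension at most four

In Secs. 4.1–4.4 we assume that (F) holds and (H) fails, and obtain a contradiction for four classes of Lie algebras. The curves $q_n$, $q_*$ are those of Sec. 3.

### 4.1. The almost Abelian case

Let $\mathfrak g=\mathbb RY\oplus\mathfrak n$, where $\mathfrak n$ is an ideal. On the universal covering $\widetilde G$ write $q=h\exp(zY)$, with $h$ in the subgroup corresponding to $\mathfrak n$. Then
$$u=\dot zY+w,\qquad h^{-1}\dot h=e^{z\operatorname{ad}Y}w,\qquad \operatorname{Ad}_qw=\dot hh^{-1},\qquad w\in\mathfrak n. \tag{4.1}$$

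If $\mathfrak n$ contains timelike vectors, we take for $Y$ a unit normal to $\mathfrak n$. Along $q_n$ we then have $w\in U$ and $(p+c_n\tau)(w)=1+\dot z^2\ge|\dot z|$. Since $\tau(w)\le C\tau(u)$ and $c_nT_n$ is bounded,
$$\int|\dot z|\,ds\le\mu_n\Big(\int\dot hh^{-1}ds\Big)+C . \tag{4.2}$$

The group $G$ is called *almost Abelian* if $\mathfrak g$ has an Abelian ideal of codimension one.

**Theorem 2.** *On a connected almost Abelian group, (H), (E), (F) are equivalent for every left-invariant Lorentzian structure.*

*Proof.* Let $\mathfrak n$ be such an ideal and $D=\operatorname{ad}Y|_{\mathfrak n}$, so that $\operatorname{Ad}_q|_{\mathfrak n}=e^{zD}$. By Lemma 2, $e^{zD}$ is unbounded along $q_*$.

In particular $e^{zD}\ne1$ for $z\ne0$, so the center of $\widetilde G$ is $\exp(\ker D)$. The logarithms of elements of the kernel of $\widetilde G\to G$ therefore lie in the Lie algebra of $\mathbb T$. By Prop. 1, the values of $z$ and $\mu_n(\log h)$ at the endpoints of the lifted curves $q_n$ are bounded.

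If $\mathfrak n$ has no timelike vectors, then $z$ is monotone along $q_n$. Otherwise (4.2) applies, with $\int\dot hh^{-1}ds=\log h(l_n)$. In both cases $z$ is uniformly bounded along $q_n$, hence along $q_*$. This is a contradiction. ∎

### 4.2. The case of a quadratic Casimir function

Suppose that $\mathfrak g$ has a basis $E_1,E_2,E_3$, possibly supplemented by one central vector $Z$, such that
$$[E_i,E_j]=a_kE_k+b_kZ\quad\text{for all cyclic permutations }(i,j,k)\text{ of }(1,2,3). \tag{4.3}$$

The component $p(Z)$ is constant. By (3.1), the vector with components $p_i=p(E_i)$ obeys
$$\dot p=\nabla f_1\times\nabla f_2,\qquad f_1=f_2=0,$$
where
$$f_1=\sum_k\Big(\tfrac12a_kp_k^2+b_kp(Z)p_k\Big)+\mathrm{const},\qquad f_2=-\tfrac12\big(g^*(p+c_n\tau)+1\big),$$
and $g^*$ is the dual form. The quadratic parts of $f_1,f_2$ do not depend on $n$, and the other coefficients converge.

Along $q_*$ we have $\|p\|\to\infty$, so $p$ accumulates at a point $\eta_*$ of the plane at infinity in $\mathbb{RP}^3$. We may assume that $\eta_*$ lies in the chart $\eta=(p_1,p_2,1)/p_3$. The functions $\tilde f_i=\eta_3^2f_i$ are polynomials in $\eta$. The volume form equals $-\eta_3^{-4}d\eta_1\wedge d\eta_2\wedge d\eta_3$. On the set $f_1=f_2=0$ we have $df_1\wedge df_2=\eta_3^{-4}d\tilde f_1\wedge d\tilde f_2$. Hence
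$$\dot\eta=\nabla\tilde f_2\times\nabla\tilde f_1 .$$
This field is smooth across $\eta_3=0$. So the limit solution reaches $\eta_*$ at the finite time $s_*$, and by uniqueness the limit field does not vanish at $\eta_*$.

By the implicit function theorem, for large $n$ the set $\tilde f_1=\tilde f_2=0$ is a single arc in a fixed small neighbourhood of $\eta_*$. The field on this arc is close to the limit field. The arc passes through $\eta_*$, because the restrictions of $\tilde f_i$ to $\eta_3=0$ do not depend on $n$.

Shortly before the time $s_*$, the covector of $q_n$ lies on this arc and moves towards $\eta_*$. It cannot leave the neighbourhood without passing through $\eta_*$. This is impossible, since $p$ is finite on $[0,l_n]$ and $p(l_n)$ is bounded.

### 4.3. The case $\mathfrak g=\mathfrak{aff}(\mathbb A)$

We begin with a computation valid on any group. Suppose that $X\in U$ is lightlike and that the left-invariant form $\omega=-g(X,\cdot)$ is exact. Then $[\mathfrak g,\mathfrak g]\subset X^\perp$. Choose a lightlike $X'$ with $\omega(X')=1$, and write along $q_*$
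$$u=RX+b+mX',\qquad b\perp X,X',\qquad N=Rm+m^2 .$$
Here $m=p(X)=\omega(u)>0$, $R=p(X')>0$, and $2Rm=1+g(b)$. Thus $b$ and $p|_{X^\perp}$ are $O(\sqrt N)$, and (3.1) gives
$$\dot R=-R\,p([X',X])+O(N),\qquad \dot m=p([b,X])+m\,p([X',X])=O(N). \tag{4.4}$$
The integrals of $\omega$ along $q_n$ are bounded, so $\int_0^{s_*}m\,ds<\infty$.

**Lemma 3.** *In this situation the normalizer of $\mathbb RX$ lies in $X^\perp$.*

*Proof.* Otherwise we can choose $X'$ in the normalizer. Then (4.4) gives $\dot R+\dot m\le Cm(R+m)$. So $u$ is bounded along $q_*$, contrary to (3.2). ∎

Now let $\mathbb A$ be one of the commutative algebras $\mathbb R\oplus\mathbb R$, $\mathbb C$, $\mathbb R[\epsilon]/(\epsilon^2)$. Let $\mathfrak g=\mathfrak{aff}(\mathbb A)=\mathbb A\ltimes\mathbb A$, where the first factor acts by multiplication on the second factor $\mathfrak a=[\mathfrak g,\mathfrak g]$. The vector $Y=(1,0)$ acts on $\mathfrak a$ as the identity. By Lemma 1(3), $\mathfrak a$ has no timelike vectors.

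We claim that $-g(X,\cdot)$ is exact for some lightlike $X\in\mathfrak a\cap U$.

- Suppose that $G$ is simply connected. Then all covectors vanishing on $\mathfrak a$ are exact. By Lemma 1(1), $\mathfrak a\cap U$ contains some $X\ne0$. Since $\mathfrak a$ has no timelike vectors, $\mathfrak a\subset X^\perp$, and the claim follows.
- Otherwise $\mathbb A=\mathbb C$, since in the other two cases $\widetilde G$ has trivial center. Each vector $(it,a)$ with real $t\ne0$ is conjugate to $(it,0)$ and generates a circle. By Lemma 1(4), the hyperplane $i\mathbb R\ltimes\mathbb C$ meets $U$ only inside $\mathfrak a$. This hyperplane is the kernel of an exact form. By Lemma 1(1) it must touch $U$, and the claim follows again.

By Lemma 3, $X^\perp=\mathbb RY\oplus\mathfrak a$. So $b$ acts on $\mathfrak a$ as a scalar $\beta=O(\sqrt N)$. Put $\nu=p|_{\mathfrak a}$; it is nonzero because $m>0$. Equations (3.1) and (4.4) yield
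$$\dot\nu=\beta\nu+O(m\|\nu\|),\qquad \dot N=\beta N+O(mN).$$
As $m$ is integrable, $N/\|\nu\|$ is bounded. Since $\|\nu\|^2\le CN$, the covector $\nu$ is bounded. This contradicts Lemma 2.

### 4.4. The case of a Heisenberg ideal

Let $\mathfrak g=\mathbb RY\oplus\mathfrak n$, where $\mathfrak n$ is the three-dimensional Heisenberg algebra with center $\mathfrak z$. Let $D$ be the operator induced by $\operatorname{ad}Y$ on $\mathfrak n/\mathfrak z$. Assume that $\det D\ne0$ and $\operatorname{tr}D\ne0$. Then $\widetilde G$ has trivial center, so $G=\widetilde G$.

We use (4.1) and the following observation. If the class of $w\in\mathfrak n$ is an eigenvector of $D$ with eigenvalue $\lambda$, then $[\mathfrak n,w]=\mathfrak z$, and therefore
$$[Y',w]=\lambda w\quad\text{for some }Y'\in Y+\mathfrak n. \tag{4.5}$$

**(1) The ideal $\mathfrak n$ is spacelike.** Then one of the forms $\pm dz$ gives (H) by Lemma 1(1).

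**(2) The ideal is $\mathfrak n=X^\perp$, with $X\in U$ lightlike.** Normalize $Y$ so that $dz=\omega=-g(X,\cdot)$. By Lemma 3 and (4.5), the class of $X$ is nonzero and is not an eigenvector of $D$.

**(2.1)** Suppose that $D$ has a real eigenvalue $\lambda$. Let $\eta$ be a corresponding eigencovector, extended by zero on $\mathfrak z$ and $Y$. Its kernel in $\mathfrak n/\mathfrak z$ is an invariant line, so we may assume $\eta(X)>0$. Then $\eta+C\omega$ is positive on $U\setminus\{0\}$ for large $C$.

The form $e^{\lambda z}(\eta+C\omega)$ is exact by (4.1). The function $z$ is monotone along $q_n$, hence uniformly bounded. So $T_n$ is bounded, a contradiction.

**(2.2)** Suppose that $D$ has eigenvalues $\alpha\pm i\beta$, $\beta>0$. Then $\operatorname{ad}Y$ preserves a plane $\Pi\subset\mathfrak n$ complementary to $\mathfrak z$. Conjugating $Y$ by an element of $\exp\mathfrak n$, we get $X\in\Pi$. Identify $\Pi$ with $\mathbb C$ so that $X=1$ and $\operatorname{ad}Y=\alpha+i\beta$. Put
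$$\rho(\varphi)=1+\kappa\cos(6\varphi/5)>0,\qquad\kappa^2=22/25 .$$
Consider the plane curve with velocity
$$\rho(\varphi)e^{i\varphi}=e^{i\varphi}+\tfrac\kappa2\big(e^{11i\varphi/5}+e^{-i\varphi/5}\big),\qquad0\le\varphi\le10\pi.$$
It is closed, and its signed area is $5\pi\big(1+\frac{\kappa^2}4(\frac5{11}-5)\big)=0$. So its horizontal lift to the Heisenberg group is closed, and the same is true for all its multiples.

By (4.1), the controls
$$u=Y+\Lambda e^{-\alpha z}\rho(\beta z)X,\qquad 0\le z\le10\pi/\beta,$$
lead from $\mathrm{Id}$ to the same point for all $\Lambda$. We have $g(u)=g(Y)-2\Lambda e^{-\alpha z}\rho(\beta z)$. Thus for large $\Lambda$ these curves are admissible and arbitrarily long, contrary to (F).

**(3) The ideal $\mathfrak n$ contains timelike vectors.** Take for $Y$ a unit normal to $\mathfrak n$.

**(3.1)** Suppose that $\det D>0$. Changing the sign of $Y$ if necessary, we may assume that all eigenvalues of $\operatorname{ad}Y|_{\mathfrak n}$ have positive real parts. Choose $w\in\mathfrak n$ with $w\pm Y\in\operatorname{int}U$. Apply the control $w-Y$ for a time $S$, and then $w+Y$ for the same time.

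At the endpoint $z=0$, and by (4.1) the integral of $\|h^{-1}\dot h\|$ is bounded independently of $S$. The length is proportional to $S$, contrary to Lemma 1(2).

**(3.2)** Suppose that $\det D<0$. Then $D$ has independent real eigencovectors $\eta_1,\eta_2$, which we regard as covectors on $\mathfrak n$. By (4.5) and Lemma 1(3), their kernels contain no timelike vectors. So we may assume $\eta_i\ge0$ on $U\cap\mathfrak n$.

Put $x=\log h$. The functions $x_i=\eta_i(x)$ are monotone along $q_n$, hence have uniformly bounded variation. We have $\dot hh^{-1}=\dot x+\frac12[x,\dot x]$, and the bracket involves only $x_i$ and $\dot x_i$. So (4.2) bounds $z$. The operator $\operatorname{Ad}_q|_{\mathfrak n}$ depends only on $x_1,x_2,z$, and is therefore bounded along $q_*$. This contradicts Lemma 2.

### 4.5. Equivalence of the three properties

**Theorem 3.** *On a connected Lie group of dimension at most four, (H), (E), (F) are equivalent for every left-invariant Lorentzian structure.*

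*Proof.* It suffices to see that Secs. 4.1–4.4 cover all Lie algebras of dimension at most four.

The nonsolvable ones are $\mathfrak{sl}_2(\mathbb R)$, $\mathfrak{su}_2$, and their direct sums with $\mathbb R$. They have bases (4.3), see [11].

A solvable one is almost Abelian, or is $\mathfrak{aff}(\mathbb R\oplus\mathbb R)$ or $\mathfrak{aff}(\mathbb C)$, or has a Heisenberg ideal $\mathfrak n$ of codimension one [10]. In the last case, add to $Y$ an element of $\mathfrak n$ so that $\operatorname{ad}Y$ preserves a complement of $\mathfrak z$ in $\mathfrak n$.

- If $\operatorname{tr}D=0$, then $\mathfrak z$ is central and there is a basis (4.3) with $E_3=Y$. For $D\ne0$, take a cyclic vector $E_1$ and $E_2=DE_1$.
- If $\operatorname{tr}D\ne0$ and $\det D=0$, then $\mathfrak g\cong\mathfrak{aff}(\mathbb R[\epsilon]/(\epsilon^2))$.
- Otherwise Sec. 4.4 applies. ∎

## 5. Five-dimensional extensions of the Lobachevsky plane

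For $a\in\mathbb R$, let $G_a$ be the set of triples $(x,y,Q)$, where $x\in\mathbb R$, $y>0$, and $Q(\theta)=Q_0+2Q_1\theta+Q_2\theta^2$ is a real polynomial. Define the product by
$$(x,y,Q)\cdot(x',y',Q')=\Big(x+yx',\ yy',\ Q(\theta)+y^aQ'\big(\tfrac{\theta-x}y\big)\Big).$$
Then $G_a=\operatorname{Aff}_+(\mathbb R)\ltimes\mathbb R^3$ is a simply connected solvable group. The left-invariant control system on it reads
$$\dot x=yu_1,\qquad\dot y=yu_2,\qquad\dot Q(\theta)=y^aV\big(\tfrac{\theta-x}y\big),\qquad V(\theta)=v_0+2v_1\theta+v_2\theta^2 .$$

For $k>0$ consider the Lorentzian form
$$g=-v_0v_2+v_1^2+e_1^2+e_2^2,\qquad e_1=u_1-(k+1)v_0+v_2,\quad e_2=u_2-kv_1, \tag{5.1}$$
with the time orientation given by $\tau=v_0+v_2$.

Introduce new coordinates and controls:
$$\xi=-x/y,\qquad A=y^{-1/k},\qquad B=\xi A,$$
$$W_0=V(\xi),\qquad W_1=v_1+\xi v_2,\qquad W_2=v_2 .$$
The functions $(A,B,Q_0,Q_1,Q_2)$ identify $G_a$ with the half-space $A>0$ of $\mathbb R^5$, and $\mathrm{Id}=(1,0,0,0,0)$.

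We have $\dot\xi=-u_1-\xi u_2$, $v_1=W_1-\xi W_2$, and $v_0=W_0-2\xi W_1+\xi^2W_2$. Therefore
$$\dot\xi=(1-\xi^2)W_2+(k+2)\xi W_1-(k+1)W_0-e_1-\xi e_2, \tag{5.2}$$
and the Lorentzian problem takes the form
$$\begin{aligned}
\dot A&=BW_2-A(W_1+e_2/k),\\
\dot B&=AW_2+(k+1)B(W_1-e_2/k)-A\big((k+1)W_0+e_1\big),\\
\dot Q_i&=A^{k(i-a)}W_i,\qquad i=0,1,2,\\
|u|^2&=W_0W_2-W_1^2-e_1^2-e_2^2\ge0,\qquad W_0,W_2\ge0 .
\end{aligned} \tag{5.3}$$
Along admissible curves $Q_0$ and $Q_2$ are nondecreasing, and $\dot Q_1^2\le\dot Q_0\dot Q_2$.

We study two problems:

- $P_1$: $a=1$, $k=1$;
- $P_2$: $a=1/2$, $k=3$.

## 6. Examples

### 6.1. Problem $P_1$

**Theorem 4.** *The problem $P_1$ has (F) but not (E). More precisely:*

1. *$d\le\sqrt{Q_0Q_2-Q_1^2}$ on $J^+$.*
2. *The point $q_1=(1,0,\pi,0,\pi)$ lies in $J^+$, and $d(q_1)=\pi$.*
3. *No length maximizer joins $\mathrm{Id}$ to $q_1$.*

*Proof.* (1) By (5.3),
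$$|u|^2=\dot Q_0\dot Q_2-\dot Q_1^2-e_1^2-e_2^2 .$$
So $Q(t)$ is a causal curve in the three-dimensional Minkowski space, and its length is at least $l$. The reverse triangle inequality gives the bound. If the bound is positive, a curve attains it only when $e_1=e_2=0$ and $Q(t)$ runs along a straight segment.

(2) For $0<\sigma\le1$ put $e_1=e_2=W_1=0$, $W_0=\sigma A$, $W_2=1/(\sigma A)$. Then $|u|=1$, $Q(t)=(\sigma t,0,t/\sigma)$, and
$$\frac{d}{dt}A^2=\frac{2B}\sigma,\qquad\dot B=\frac1\sigma-2\sigma A^2 .$$
The solution issued from $\mathrm{Id}$ has
$$A^2=\cos^2t+(\sigma^{-2}-1)\sin^2t . \tag{6.1}$$
For $\sigma<1$ it stays in the group. At $t=\pi$ it reaches the point $q_\sigma=(1,0,\pi\sigma,0,\pi/\sigma)$.

As $\sigma\to1$, these curves converge in $C^1$ on $[\pi-1,\pi]$ to a timelike arc ending at $q_1$. On this interval add to them, in coordinates, the term $(t-\pi+1)(q_1-q_\sigma)$. For $\sigma$ close to 1 we obtain timelike curves from $\mathrm{Id}$ to $q_1$, and their lengths tend to $\pi$. Together with (1), this gives $d(q_1)=\pi$.

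(3) By the equality case in (1), a maximizer would be a reparametrization of the solution (6.1) with $\sigma=1$. This solution leaves the group at $t=\pi/2$. ∎

**Corollary 1.** *The homogeneous Lorentzian manifold of the problem $P_1$ embeds isometrically into a Minkowski space, although it is not globally hyperbolic.*

*Proof.* By Müller and Sánchez [13], a spacetime embeds isometrically into some Minkowski space if it has a smooth temporal function $t$ with $g(\nabla t)\le-1$. The function $t=(Q_0+Q_2)/2$ is such a function, since $\dot t\ge|u|$ on admissible curves. Property (H) fails because (E) fails. ∎

### 6.2. Problem $P_2$

In this problem
$$\dot Q_0=A^{-3/2}W_0,\qquad\dot Q_1=A^{3/2}W_1,\qquad\dot Q_2=A^{9/2}W_2 .$$
Put $r=\sqrt{W_0W_2}$, so that $|u|,|W_1|,|e_1|,|e_2|\le r$.

**Lemma 4.** *Along admissible curves from $\mathrm{Id}$ to a given point, the functions $A$, $\xi$, $Q_i$ are uniformly bounded, and*
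$$\int A\,\tau(u)\,dt\le C,\qquad\int A^{-1/4}(r+W_0)\,dt\le C. \tag{6.2}$$

*Proof.* The integral of $\rho=\dot Q_0+\dot Q_2$ is fixed, and it bounds the variation of each $Q_i$. If $A\le1$, then $W_0\le\rho$. If $A\ge1$, then $r\le\rho$ and $W_2\le\rho$.

For $|\xi|\ge2$, equation (5.2) gives
$$\dot\xi\le-\tfrac34\xi^2W_2+7|\xi|r\le\min\big(\tfrac{49}3W_0,\ 7|\xi|r\big)\le9|\xi|\rho .$$
Gronwall's inequality, applied forward from the initial point, bounds $\xi$ from above. Applied backward from the endpoint, it bounds $\xi$ from below.

Now $\dot A\le CA\rho$ for $A\ge1$. So $A$, $B$ and $\int W_0\,dt$ are bounded. Next,
$$\dot B\ge A(W_2-Cr-4W_0)\ge\tfrac12AW_2-CW_0,$$
so $\int AW_2\,dt\le C$. The first inequality in (6.2) follows from $\tau(u)\le C(W_0+W_2)$. The second follows from $A^{-1/4}r=(\dot Q_0\cdot AW_2)^{1/2}$ and $A^{-1/4}W_0=A^{5/4}\dot Q_0$. ∎

**Theorem 5.** *The problem $P_2$ has (E) but not (H).*

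*Proof.* We first show that (H) fails. Take $W_2=1$ and all other controls equal to zero. For each $S>0$ we get the lightlike curve
$$A=\frac{\cosh t}{\cosh S},\quad B=\frac{\sinh t}{\cosh S},\quad Q_0=Q_1=0,\quad Q_2=\int_{-S}^tA^{9/2}\le2,\qquad|t|\le S .$$
Along a sequence $S\to\infty$, its endpoints converge to points $q_-$, $q_+$ of the group. Choose $q_-'$ in the chronological past of $q_-$, and $q_+'$ in the chronological future of $q_+$. The set $J^+(q_-')\cap J^-(q_+')$ contains these curves for large $S$. Since $A(0)\to0$, it is not compact.

We turn to (E). By Lemma 4 the distance is finite. Let $q_1\in J^+$. If $d(q_1)=0$, then every admissible curve to $q_1$ is optimal. So assume $d(q_1)>0$.

*Step 1. Penalization.* For $\varepsilon>0$, maximize $l-\varepsilon\int W_2\,dt$ over admissible curves from $\mathrm{Id}$ to $q_1$. This problem is left-invariant, since $W_2=v_2$. Along a maximizing sequence $\int W_2\,dt$ is bounded, and by Lemma 4 so is the duration. Hence an optimal curve $\gamma_\varepsilon$ exists. Clearly $l(\gamma_\varepsilon)\to d(q_1)$ as $\varepsilon\to0$.

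Let $A_\varepsilon$ be the minimum of $A$ on $\gamma_\varepsilon$. If $A_\varepsilon$ stays away from zero along some sequence $\varepsilon\to0$, then the durations are bounded by (6.2), and a limit curve is a maximizer. We therefore assume $A_\varepsilon\to0$ and seek a contradiction. Below, $\varepsilon$ is small and all constants are independent of it.

*Step 2. The extremal equations.* Apply PMP with free time. Abnormal extremals are lightlike, so $\gamma_\varepsilon$ is normal. As in Prop. 1, it is timelike, and the Hamiltonian is stationary with respect to the control. Consequently the adjoint equations may be computed with $(W,e)$ held fixed.

Write the covector as $\psi_1dA+\psi_2dB-\sum\mu_i\,dQ_i$. The $\mu_i$ are constant. The Hamiltonian equals
$$|u|-\alpha_0W_0-\alpha_1W_1-\alpha_2W_2-\beta_1e_1-\beta_2e_2,$$
where
$$\begin{aligned}
\alpha_0&=\mu_0A^{-3/2}+4A\psi_2,&\beta_1&=A\psi_2,\\
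\alpha_1&=\mu_1A^{3/2}+A\psi_1-4B\psi_2,&\beta_2&=(A\psi_1+4B\psi_2)/3,\\
\alpha_2&=\varepsilon+\mu_2A^{9/2}-B\psi_1-A\psi_2 .
\end{aligned} \tag{6.3}$$

Parametrize $\gamma_\varepsilon$ so that $W_2\equiv1$. Stationarity gives
$$\alpha_0>0,\qquad4\alpha_0\alpha_2=1+\alpha_1^2+\beta_1^2+\beta_2^2,\qquad W_0=\alpha_2/\alpha_0 . \tag{6.4}$$
By (5.3), the vector $(A,B)$ solves a linear system $\dot Z=M(t)Z$ with
$$\|M-M_0\|\le C(r+W_0),\qquad M_0=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
The adjoint equation is
$$\dot\psi=-M^{\mathsf T}\psi-(f,0),\qquad f=\tfrac32\mu_0A^{-5/2}W_0-\tfrac32\mu_1A^{1/2}W_1-\tfrac92\mu_2A^{7/2}. \tag{6.5}$$

For each $\delta>0$, the parts of the curves $\gamma_\varepsilon$ where $A\ge\delta$ lie in a fixed compact set and have bounded duration. By (6.2), for small $\delta$ they have length at least $d(q_1)/2$. So they contain a point where $\tau(u)\le C|u|$, and at this point the covector is bounded. The covector is constant in the right trivialization. We conclude that the $\mu_i$ are bounded, and that $\psi$, $u/|u|$ and $W_0$ are bounded on each set $\{A\ge\delta\}$.

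*Step 3. An integral estimate.* Since $\xi$ and $\int\|M-M_0\|\,dt$ are bounded,
$$A(t)\le Ce^{|t-s|}A(s)\quad\text{for all }t,s. \tag{6.6}$$
Fix $\delta<\min(1,A(q_1))$ so small that $\int_{\{A\le\delta\}}\|M-M_0\|\,dt\le1/10$. Shift the time so that $A(0)=A_\varepsilon$. Let $I=[t_-,t_+]$ be the component of $\{A\le\delta\}$ that contains $0$. Then $A(t_\pm)=\delta$, and $t_\pm\to\pm\infty$ by (6.6).

As in Levinson's theorem [12], the system $\dot Z=MZ$ has on $I$ solutions
$$Z_\pm=e^{\pm t}\zeta_\pm(t),\qquad\|\zeta_\pm-(1,\pm1)\|\le\sqrt2\,(e^{1/10}-1).$$
Indeed, prescribe $\zeta_+(t_-)=(1,1)$ and $\zeta_-(t_+)=(1,-1)$. For $s\ge0$, the operator $e^{s(\pm M_0-1)}$ has norm one and fixes $(1,\pm1)$. The bound follows from variation of constants and Gronwall's inequality.

By (6.5), $\big|\frac d{dt}(\psi\cdot Z_\pm)\big|\le Ce^{\pm t}|f|$. Integrate over $[t_-,t]$ for $Z_+$, and over $[t,t_+]$ for $Z_-$. The vectors $\zeta_\pm$ form a uniformly nondegenerate basis. The values $\psi(t_\pm)$ are bounded, and $e^{-|t-t_\pm|}\le CA(t)$ by (6.6). We obtain
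$$\|\psi(t)\|\le C\int_Ie^{-|t-s|}|f(s)|\,ds+CA(t),\qquad t\in I. \tag{6.7}$$

*Step 4. Asymptotics for small $A$.* We have $A|f|\le C(\dot Q_0+|\dot Q_1|+\dot Q_2)$, so $\int A|f|\,dt\le C$. Then (6.6) and (6.7) give $A\|\psi\|\le C$ on $I$. Thus $\alpha_1,\beta_1,\beta_2$ are bounded on $I$, and $\alpha_0=\mu_0A^{-3/2}+O(1)$.

Next we bound $\mu_0$ from below. Fix a small $\eta>0$. By (6.6), for small $\varepsilon$ the interval $I$ contains a unit interval on which $\eta/C\le A\le C\eta$. Since $W_0\ge1/(4\alpha_0^2)$, integration of $\dot Q_0=A^{-3/2}W_0$ over this interval yields
$$\eta^{-3/2}\le C\big(\max(\mu_0,0)\,\eta^{-3/2}+1\big)^2,$$
with $C$ independent of $\eta$. Choosing $\eta^{-3/2}\ge4C$, we get $\mu_0\ge\eta^{3/2}$.

Now (6.4) gives $W_0\le CA^3$ where $A$ is small, and Step 2 extends this bound to all of $I$. Hence $|f|\le CA^{1/2}$ on $I$. A second application of (6.6) and (6.7) gives
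$$\|\psi\|\le CA^{1/2}\quad\text{on }I. \tag{6.8}$$
Substituting this into (6.3)–(6.5), we find that on $I$, as $A\to0$ and uniformly in $\varepsilon$,
$$4\mu_0\alpha_2=A^{3/2}(1+o(1)),\qquad4\mu_0f=\tfrac32A^{1/2}(1+o(1)). \tag{6.9}$$

*Step 5. Rescaling.* Let $\varepsilon\to0$. On bounded time intervals $A\to0$ and $M\to M_0$ uniformly. Along a subsequence, $(A,B)/A_\varepsilon$ converges to a solution of $\dot Z=M_0Z$ whose first component attains its minimum 1 at $t=0$. This solution is $(\cosh t,\sinh t)$.

By (6.5), (6.8) and (6.9), along a further subsequence $4\mu_0A_\varepsilon^{-1/2}\psi$ converges locally uniformly to a function $\chi$ such that
$$\dot\chi_1=-\chi_2-\tfrac32\sqrt{\cosh t},\qquad\dot\chi_2=-\chi_1,\qquad\|\chi\|\le Ce^{|t|/2}.$$
Thus $\ddot\chi_2=\chi_2+\frac32\sqrt{\cosh t}$. The growth condition excludes the solutions $e^{\pm t}$ of the homogeneous equation, so
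$$-\chi_2(0)=\frac34\int_{-\infty}^{\infty}e^{-|t|}\sqrt{\cosh t}\,dt\ge\frac32 .$$

On the other hand, $\varepsilon>0$ and (6.3) give $\alpha_2\ge\mu_2A^{9/2}-B\psi_1-A\psi_2$. Multiply this inequality at $t=0$ by $4\mu_0A_\varepsilon^{-3/2}$ and pass to the limit. By (6.9) we get $1\ge-\chi_2(0)$. This contradiction proves (E). ∎

### 6.3. Higher dimensions

**Corollary 2.** *For each $n\ge5$ there are left-invariant Lorentzian structures on simply connected solvable Lie groups of dimension $n$ that have (F) but not (E), and others that have (E) but not (H). In both cases five is the least possible dimension of a connected Lie group with such a structure.*

*Proof.* Multiply the group of $P_1$ or $P_2$ by the Euclidean space $\mathbb R^{n-5}$. Consider an admissible curve from the identity to $(q,b)$, and let $l$ be the length of its projection to the first factor. Then $l\ge\|b\|$, and the curve has length at most $\sqrt{l^2-\|b\|^2}$. Equality holds when the Euclidean component is a linear function of the arclength of the projection.

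So each of (F), (E) holds for the product if and only if it holds for the first factor. A noncompact set $J^+(q_0)\cap J^-(q_1)$ in the first factor is a closed subset of the corresponding set in the product, so the product for $P_2$ does not have (H). Now apply Theorems 4 and 5. Minimality of the dimension is Theorem 3. ∎
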